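\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,theorem}

\theoremstyle{change}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{VP}[definition]{Verification Problem}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}^{n\times n}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\T}{\mathfrak{S}}

\begin{document}

\title{A short proof of the RBF-CPA theorem on contraction metrics\\
for exponentially stable equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contraction metric for an exponentially stable equilibrium can be computed by
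collocation with radial basis functions (RBF), followed by continuous piecewise
affine (CPA) interpolation. For sufficiently smooth systems, Giesl, Hafstein and
Mehrabinezhad proved that the result is a contraction metric and passes a finite
verification test once both discretizations are fine enough. The collocation
points fill a bounded open set with closure in the basin of attraction, and the
triangulation has bounded degeneracy and lies in a compact, positively invariant
subset of this set.

In this paper, we give a short proof of their theorem. Positive definiteness
comes from a minimum principle, so that neither a sampling inequality nor a
perturbation estimate for the underlying partial differential equation is
needed. The proof requires no boundary regularity and covers the Wendland
kernels with any smoothness parameter $k\ge1$.
\end{abstract}

\section{Introduction}

We study the autonomous ordinary differential equation
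\begin{equation}\label{ode}
\dot x=f(x),\qquad x\in\R^n,
\end{equation}
where $f$ is at least of class $C^3$. Solutions are assumed to exist for all
positive times, and $\varphi_t$ denotes the flow. A zero $x_0$ of $f$ is an
\emph{exponentially stable equilibrium} if, for some $a,b>0$, we have
$\|\varphi_tx-x_0\|_2\le ae^{-bt}\|x-x_0\|_2$ for all $t\ge0$ and all $x$ near
$x_0$. Its \emph{basin of attraction} $\cA(x_0)$ is the open set of those $x$
for which $\varphi_tx\to x_0$ as $t\to\infty$.

Contraction metrics identify subsets of the basin without knowledge of the
position of $x_0$ \cite{G15,LS}. They have been computed by semidefinite
optimization over CPA functions \cite{GH13}, by numerical integration and
quadrature \cite{GHM23}, and by RBF collocation for a linear matrix-valued
partial differential equation (PDE) $F(M)=-C$ \cite{GW18,GW19}. Giesl, Hafstein
and Mehrabinezhad \cite{GHM} interpolate the collocation solution $S$ by a CPA
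function $P$ and test finitely many inequalities, as had been done for Lyapunov
functions in \cite{GH15}. Their main result \cite[Theorem 4.12]{GHM} concerns
smooth enough $f$ and triangulations of bounded degeneracy in a compact,
positively invariant part of the collocation domain, whose closure lies in the
basin. It states that the test is passed, and $P$ is a contraction metric,
whenever both discretizations are sufficiently fine.

The proof in \cite{GHM}, which is the only one known to us, estimates the
distance from $P$ to the exact solution $M$. It relies on the error estimate of
\cite{GW18}, and through it on a sampling inequality for Sobolev functions with
scattered zeros and on the perturbation theorem of \cite{GW19}. It also uses
second-order interpolation estimates, including one from \cite{HK} that carries
the inequalities from the vertices to the simplices.

Our proof uses none of these results and rests on two observations. First, $S$
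has minimal norm, so its values and gradients are bounded and equicontinuous,
uniformly in the collocation points. Since $F(S)=-C$ at these points, both
$F(S)$ and $F(P)$ are close to $-C$. Second, on a compact, positively invariant
set the inequality $F(S)\preceq-\theta C$ already forces $S\succeq\theta M$. One
sees this by looking at a point where $v^TSv/v^TMv$ is smallest. The results we
quote all belong to the setting of the theorem: the existence of $M$, the
description of the Hilbert space of a Wendland kernel, and the Sobolev
embedding.

Both observations have precedents. Norm minimality gives uniform bounds in
\cite{GH15,GHM}, and the convergence of minimum-norm collocation is studied in
\cite{CHOS,GAHW,WGG}. The equicontinuity argument for the residual appears, in
qualitative form and for scalar equations, in the proof of
\cite[Theorem 4.3]{BEH}. Our minimum principle combines the null vector argument
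of Hamilton's maximum principle for tensors \cite[Section 9]{Ham} with the
classical device of dividing by a positive supersolution \cite{PW}; see also
\cite{Sch} for an approach to Lyapunov's matrix theorem through positivity. The
monotonicity it expresses is also visible in the integral formula for $M$ in
\cite{GW19}. Our contribution is to show that these elementary arguments can
replace the error analysis in the proof of \cite[Theorem 4.12]{GHM}.

Section \ref{sec:prelim} contains the definitions and the minimum principle, and
Section \ref{sec:rbf} the uniform bound on $S$. In Section \ref{sec:cpa} we
recall the verification problem and prove the main result, Theorem \ref{main}.

\section{Preliminaries}\label{sec:prelim}

In this section we introduce the operator $F$ and prove the minimum principle.
We write $\Sym$ for the real symmetric $n\times n$ matrices, and $A\preceq B$ if
$B-A$ is positive semidefinite. The symbol $\|\cdot\|_p$ denotes the $p$-norm of
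a vector or the induced norm of a matrix.

\begin{definition}[Contraction metric]\label{def:metric}
Let $U\subset\R^n$ be open and $W:U\to\Sym$ be locally Lipschitz. Put
\[
F(W)(x):=W(x)Df(x)+Df(x)^TW(x)+W'_+(x),\qquad
W'_+(x):=\limsup_{t\to0^+}\frac{W(\varphi_tx)-W(x)}{t},
\]
with the upper limit taken entrywise. We call $W$ a contraction metric on a
compact set $K\subset U$ if $W$ is positive definite on $U$ and
$F(W)\preceq-2\rho W$ on $K$ for some $\rho>0$.
\end{definition}

For $Q\in\Sym$ and a family $w=(w_{ij})$ of vectors $w_{ij}=w_{ji}\in\R^n$,
define
\begin{equation}\label{G}
G(x,Q,w):=Q\,Df(x)+Df(x)^TQ+\big(w_{ij}\cdot f(x)\big)_{i,j=1,\dots,n}.
\end{equation}
This is a $C^1$ function on a finite-dimensional vector space, so it is
Lipschitz on bounded sets. If $W$ is $C^1$, then
$F(W)(x)=G(x,W(x),\nabla W(x))$, where $\nabla W:=(\nabla W_{ij})$. In
particular, $F$ is linear on $C^1$ functions.

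The following result provides the function $M$ that appears in the hypotheses of
the main theorem, both here and in \cite{GHM}.

\begin{theorem}[The exact metric]\label{exact}
{\rm\cite[Theorems 2.2, 2.3]{GW19}}
Let $f\in C^s(\R^n;\R^n)$ with an integer $s\ge2$, let $x_0$ be an exponentially
stable equilibrium of \eqref{ode}, and let $C\in\Sym$ be positive definite. Then
exactly one $M\in C^{s-1}(\cA(x_0);\Sym)$ satisfies $F(M)=-C$ on $\cA(x_0)$, and
$M$ is positive definite at every point.
\end{theorem}

We keep $x_0$, $C$ and $M$ fixed from now on.

\begin{lemma}[Minimum principle]\label{minimum}
Let $\emptyset\ne K\subset\cA(x_0)$ be compact and positively invariant, let $W$
be an $\Sym$-valued $C^1$ function on a neighborhood of $K$, and let
$\theta\in\R$. If $F(W)\preceq-\theta C$ on $K$, then $W\succeq\theta M$ on $K$.
\end{lemma}

\begin{proof}
Let $\mu$ be the minimum of $v^TW(x)v/v^TM(x)v$ over $x\in K$ and $\|v\|_2=1$,
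and let $(x,v)$ attain it. Then $N:=W-\mu M$ is positive semidefinite on $K$ and
$v^TN(x)v=0$, so $N(x)v=0$. Hence the two terms of $v^TF(N)(x)v$ that contain
$Df$ vanish. The third term is the right derivative at $t=0$ of
$v^TN(\varphi_tx)v$. This function of $t$ is zero at $t=0$, and it is
nonnegative for $t\ge0$ because $\varphi_tx\in K$. Therefore
\[
0\le v^TF(N)(x)v=v^T\big(F(W)(x)+\mu C\big)v\le(\mu-\theta)\,v^TCv .
\]
Thus $\mu\ge\theta$, and $W\succeq\mu M\succeq\theta M$ on $K$.
\end{proof}

\section{First Step: Collocation using RBF}\label{sec:rbf}

In this section we define the collocation solution and bound it independently of
the collocation points. Fix an integer $k\ge1$ and put $\sigma:=k+\frac{n+1}2$.
Assume that $f\in C^{\lceil\sigma\rceil+1}(\R^n;\R^n)$, so that $M$ is of class
$C^{\lceil\sigma\rceil}$, and let $\Omega$ be a bounded open set with
$\overline\Omega\subset\cA(x_0)$.

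The Wendland functions are given by $\psi_{l,0}(r)=\max(1-r,0)^l$ and
$\psi_{l,j+1}(r)=\int_r^\infty t\,\psi_{l,j}(t)\,dt$. We use the kernel
$\psi_{l,k}(c\|x-y\|_2)$ with $l=\lfloor n/2\rfloor+k+1$ and a fixed $c>0$, and
need two textbook facts.
\begin{enumerate}
\item[(a)] On $\R^n$, the reproducing kernel Hilbert space of this kernel is
$H^\sigma(\R^n)$, with an equivalent norm \cite[Theorem 10.35]{Wen}. The
corresponding space on $\Omega$ consists of the restrictions of these functions,
and each of its elements has an extension of the same norm
\cite[Part I, \S5]{Aro}.
\item[(b)] Since $\sigma\ge\frac n2+\frac32$, the space $H^\sigma(\R^n)$ embeds
continuously into $C^{1,1/2}(\R^n)$, the space of bounded $C^1$ functions whose
gradient is bounded and H\"older continuous with exponent $\frac12$
\cite[Chapter 4, \S1]{Tay}.
\end{enumerate}
Let $\cH$ be the Hilbert space of functions $W:\Omega\to\Sym$ whose entries lie
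in the space on $\Omega$ from (a), with
$\|W\|_\cH^2:=\sum_{i,j}\|W_{ij}\|^2$.

\begin{definition}[Optimal recovery]\label{def:S}
Let $\emptyset\ne X\subset\Omega$ be a finite set of collocation points, with
fill distance $h_{X,\Omega}:=\sup_{x\in\Omega}\min_{z\in X}\|x-z\|_2$. The
optimal recovery of $M$ is the element $S\in\cH$ of least norm such that
$F(S)(z)=-C$ for all $z\in X$.
\end{definition}

\begin{lemma}[Uniform bound on the optimal recovery]\label{bound}
The optimal recovery exists and is unique. There is a constant $L$, independent
of $X$, such that every entry of $S$ extends to a function $s\in C^1(\R^n)$ with
\begin{equation}\label{L}
|s(x)|\le L,\quad \|\nabla s(x)\|_2\le L,\quad
\|\nabla s(x)-\nabla s(y)\|_2\le L\|x-y\|_2^{1/2}\quad\text{for all }x,y\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Multiplying $M$ by a smooth cutoff function gives a compactly supported
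$C^{\lceil\sigma\rceil}$ extension of $M|_\Omega$, so $M|_\Omega\in\cH$ by (a).
By (a) and (b), the collocation conditions define a closed affine subspace of
$\cH$, and it contains $M|_\Omega$. Hence $S$ exists, is unique, and satisfies
$\|S\|_\cH\le\|M|_\Omega\|_\cH$. Now extend the entries of $S$ by (a) and apply
(b).
\end{proof}

\section{Second Step: Verification using CPA Interpolation}\label{sec:cpa}

In this section we record two elementary properties of CPA functions, state the
verification problem, and prove the main theorem. The two lemmas are versions of
standard arguments, cf.\ \cite{GH13,GH15}.

\begin{definition}[Triangulation and CPA interpolation]\label{def:cpa}
A triangulation $\cT$ is a finite family of $n$-simplices $\T_\nu\subset\R^n$,
any two of which are disjoint or meet in a common face. Their union is denoted
by $\cD_\cT$. For a simplex $\T_\nu$ with vertices $y_0,\dots,y_n$, let $h_\nu$
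be its diameter and $X_\nu$ the matrix with rows $(y_m-y_0)^T$, $m=1,\dots,n$.
The triangulation is $(h,d)$-bounded if $h_\nu<h$ and
$h_\nu\|X_\nu^{-1}\|_1\le d$ for all $\nu$.

A CPA function is a continuous function $P:\cD_\cT\to\Sym$ that is affine on
each simplex. We write $w^\nu_{ij}$ for the gradient of $P_{ij}$ on $\T_\nu$,
put $w^\nu:=(w^\nu_{ij})$, and define
\[
A_\nu(x):=G(x,P(x),w^\nu),\qquad x\in\T_\nu .
\]
If $\cD_\cT\subset\Omega$, the CPA interpolation of $S$ is the CPA function that
agrees with $S$ at all vertices.
\end{definition}

\begin{lemma}[Contraction criterion]\label{criterion}
Let $P$ be a CPA function and $\epsilon>0$. Suppose that $P\succeq\epsilon I$ at
all vertices and that $A_\nu\preceq-\epsilon I$ on $\T_\nu$ for all $\nu$. Then
$P$ is a contraction metric on every compact subset of the interior
$\cD_\cT^\circ$.
\end{lemma}

\begin{proof}
The values of $P$ are convex combinations of its vertex values, so
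$\epsilon I\preceq P\preceq\Lambda I$ for some $\Lambda>0$. Being continuous
with finitely many affine pieces, $P$ is locally Lipschitz on $\cD_\cT^\circ$.
Let $x\in\cD_\cT^\circ$. Some simplex $\T_\nu$ contains $x+f(x)/j$ for
infinitely many $j\in\mathbb N$. It is closed and convex, so it contains
$x+tf(x)$ for all small $t\ge0$. As $\varphi_tx=x+tf(x)+o(t)$, the Lipschitz
property gives $P'_+(x)=(w^\nu_{ij}\cdot f(x))_{i,j}$. Hence
$F(P)(x)=A_\nu(x)\preceq-(\epsilon/\Lambda)P(x)$.
\end{proof}

\begin{lemma}[Interpolation error]\label{interpolation}
Let $P$ be the CPA interpolation of $S$ on an $(h,d)$-bounded triangulation with
$\cD_\cT\subset\Omega$. Then, for all $i,j,\nu$ and all $x\in\T_\nu$,
\[
|P_{ij}(x)-S_{ij}(x)|\le Lh,\qquad
\|w^\nu_{ij}-\nabla S_{ij}(x)\|_1\le ndL\sqrt h .
\]
\end{lemma}

\begin{proof}
Write $s=S_{ij}$. The number $P_{ij}(x)$ is a convex combination of the
$s(y_m)$, each of which is within $Lh$ of $s(x)$ by \eqref{L}. By the mean value
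theorem, the $m$-th component of $X_\nu(w^\nu_{ij}-\nabla s(x))$ equals
\[
s(y_m)-s(y_0)-(y_m-y_0)\cdot\nabla s(x)
=(y_m-y_0)\cdot\big(\nabla s(\xi_m)-\nabla s(x)\big)
\]
for some $\xi_m\in\T_\nu$. By \eqref{L}, its modulus is at most $Lh_\nu^{3/2}$.
Therefore
$\|w^\nu_{ij}-\nabla s(x)\|_1\le\|X_\nu^{-1}\|_1\,nLh_\nu^{3/2}\le ndL\sqrt h$.
\end{proof}

The finite test of \cite[Verification Problem 4.6]{GHM} reads as follows.

\begin{VP}\label{VP}
Let $\cT$ be a triangulation.

\noindent{\bf Constants:} a number $\epsilon_0>0$ and, for each $\nu$, upper
bounds $B_\nu$ and $B_{3,\nu}$ on $\T_\nu$ for the moduli of all second and all
third partial derivatives, respectively, of the components of $f$.

\noindent{\bf Variables:} the vertex values of a CPA function $P$, and numbers
$C_\nu,D_\nu\ge0$.

\noindent{\bf Constraints:} for each simplex $\T_\nu$ and each of its vertices
$y$,
\begin{enumerate}
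\item $P(y)\succeq\epsilon_0I$;
\item $P(y)\preceq C_\nu I$;
\item $\|w^\nu_{ij}\|_1\le D_\nu$ for all $i,j$;
\item $A_\nu(y)+h_\nu^2E_\nu I\preceq-\epsilon_0I$, where
$E_\nu:=n^2(1+4\sqrt n)B_\nu D_\nu+2n^3B_{3,\nu}C_\nu$.
\end{enumerate}
\end{VP}

\begin{theorem}[RBF-CPA contraction metric]\label{main}
Let $k\ge1$ be an integer, $\sigma=k+\frac{n+1}2$ and
$f\in C^{\lceil\sigma\rceil+1}(\R^n;\R^n)$, and let $x_0$, $C$ and $M$ be as in
Theorem \ref{exact}. Let $\Omega$ be bounded and open with
$\overline\Omega\subset\cA(x_0)$, and let $\emptyset\ne K\subset\Omega$ be
compact and positively invariant. Fix $d>0$, $B^*,B_3^*\ge0$, $\theta\in(0,1)$,
and $\lambda_0,\lambda_1>0$ with $\lambda_0I\preceq M$ on $K$ and
$\lambda_1I\preceq C$.

Then there is a $\delta>0$ with the following property. Let $S$ be the optimal
recovery from Definition \ref{def:S} for any $X$ with $h_{X,\Omega}\le\delta$.
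Let $P$ be its CPA interpolation on any $(h,d)$-bounded triangulation $\cT$ with
$h\le\delta$ and $\cD_\cT\subset K$. In Verification Problem \ref{VP}, take any
derivative bounds with $B_\nu\le B^*$ and $B_{3,\nu}\le B_3^*$, and put
\[
C_\nu=\max_{y\text{ vertex of }\T_\nu}\|P(y)\|_2,\qquad
D_\nu=\max_{i,j}\|w^\nu_{ij}\|_1,\qquad
\epsilon_0=\theta\min(\lambda_0,\lambda_1).
\]
Then all constraints are satisfied, and $P$ is a contraction metric on every
compact set $\widetilde K\subset\cD_\cT^\circ$.
\end{theorem}

\begin{proof}
Constraints 2 and 3 hold by the choice of $C_\nu$ and $D_\nu$. Let
$0<\delta\le1$. The constants implied by $O(\cdot)$ below depend only on the
fixed data, and not on $\delta$, $X$, $\cT$, $\nu$ or $x$.

Given $x\in K$, choose $z\in X$ with $\|x-z\|_2\le\delta$, and consider the
triples
\[
\big(z,S(z),\nabla S(z)\big),\qquad
\big(x,S(x),\nabla S(x)\big),\qquad
\big(x,P(x),w^\nu\big),
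\]
the last one only if $x\in\T_\nu$. By Lemmas \ref{bound} and
\ref{interpolation}, they lie in a fixed bounded set and differ by
$O(\sqrt\delta)$. In particular, $C_\nu$ and $D_\nu$ are $O(1)$, so
$h_\nu^2E_\nu=O(\delta^2)$. The function $G$ is Lipschitz on that bounded set,
and its values at the three triples are $-C$, $F(S)(x)$ and $A_\nu(x)$. Hence
\[
F(S)=-C+O(\sqrt\delta)\ \text{ on }K,\qquad
A_\nu+h_\nu^2E_\nu I=-C+O(\sqrt\delta)\ \text{ on }\T_\nu .
\]
Fix $\delta$ so small that both error terms have $2$-norm at most
$(1-\theta)\lambda_1$. Then
\begin{equation}\label{key}
F(S)\preceq-\theta C\ \text{ on }K,\qquad
A_\nu+h_\nu^2E_\nu I\preceq-\theta C\preceq-\epsilon_0I\ \text{ on }\T_\nu .
\end{equation}
The first inequality and Lemma \ref{minimum} give
$S\succeq\theta M\succeq\epsilon_0I$ on $K$. Since $P=S$ at the vertices,
Constraints 1 follow. The second inequality, taken at the vertices, gives
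Constraints 4. It holds on all of $\T_\nu$ and $E_\nu\ge0$, so Lemma
\ref{criterion} yields the last assertion.
\end{proof}

\begin{remark}[The original statement]\label{original}
In \cite[Theorem 4.12]{GHM} the triangulation lies in a positively invariant
open set $\cD$ with $\overline\cD\subset\Omega$. The compact set $\overline\cD$
is positively invariant by continuity of the flow. That theorem is therefore the
case $K=\overline\cD$, $\theta=\frac13$ of Theorem \ref{main}, with both
thresholds $h^*$ and $h^*_{X,\Omega}$ equal to $\delta$. Its assumptions on
$\partial\Omega$ and $\partial\cD$ are not needed, and $k\ge1$ replaces $k\ge2$
for odd $n$ and $k\ge3$ for even $n$.

We have made three conventions of \cite{GHM} explicit. The number $D_\nu$ is a
maximum over $i,j$. The inclusion $\overline\Omega\subset\cA(x_0)$ is implicit
there, because $\lambda_0$ is defined by the values of $M$ on $\overline\Omega$.
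Finally, a half-integer order of differentiability is rounded up. The last two
conventions enter our proof only through $M|_\Omega\in\cH$, which \cite{GHM}
requires in any case in order to define the optimal recovery of $M$.
\end{remark}

\begin{remark}[Every feasible point is a contraction metric]
The proof above does not use the companion result \cite[Theorem 4.9]{GHM}: for
$f\in C^3$, \emph{every} $P$ that satisfies the constraints is a contraction
metric on the compact subsets of $\cD_\cT^\circ$. For completeness we include
the argument, whose estimate is that of \cite[Lemma 4.9]{HK}. Let
$\|u\|_2\le h_\nu$, so that $\|u\|_1\le\sqrt n\,h_\nu$, and write
$\partial_u=u\cdot\nabla$. On $\T_\nu$ the function $P$ is affine and
$\|P\|_2\le C_\nu$. Using $\|Q\|_2\le n\max_{i,j}|Q_{ij}|$, we obtain
\begin{align*}
\|\partial_u^2A_\nu\|_2
&\le4\|\partial_uP\|_2\|\partial_uDf\|_2+2\|P\|_2\|\partial_u^2Df\|_2
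+\big\|(w^\nu_{ij}\cdot\partial_u^2f)_{i,j}\big\|_2\\
&\le h_\nu^2\big(4n^{5/2}B_\nu D_\nu+2n^2B_{3,\nu}C_\nu+n^2B_\nu D_\nu\big)
\le h_\nu^2E_\nu .
\end{align*}
Write $x\in\T_\nu$ as a convex combination $\sum_mt_my_m$ of the vertices, and
expand each $A_\nu(y_m)$ about $x$ by Taylor's formula. The linear terms cancel
in the weighted sum, so
$A_\nu(x)\preceq\sum_mt_mA_\nu(y_m)+\frac12h_\nu^2E_\nu I\preceq-\epsilon_0I$.
Now Lemma \ref{criterion} applies.
\end{remark}

\section{Conclusion}

We have derived the main theorem of \cite{GHM}, under weaker hypotheses, from
the norm minimality of the optimal recovery, the mean value theorem and a
minimum principle. The algorithm and its verification problem are unchanged, and
numerical examples can be found in \cite{GHM}. Our argument bounds the residual
$F(S)+C$ by $O(h_{X,\Omega}^{1/2})$, which is enough for the theorem. For
$k\ge2$ it does not recover the higher order $h_{X,\Omega}^{k-1/2}$ that the
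error analysis of \cite{GW18} provides.

\begin{small}
\begin{thebibliography}{99}

\bibitem{Aro} N.~Aronszajn, \emph{Theory of reproducing kernels}, Trans. Amer.
Math. Soc. \textbf{68} (1950), 337--404.

\bibitem{BEH} M.~Bacchetta, T.~Ehring, and B.~Haasdonk, \emph{On symmetric
kernel collocation for nonlinear PDEs}, arXiv:2607.06276 (2026).

\bibitem{CHOS} Y.~Chen, B.~Hosseini, H.~Owhadi, and A.~Stuart, \emph{Solving and
learning nonlinear PDEs with Gaussian processes}, J. Comput. Phys. \textbf{447}
(2021), 110668.

\bibitem{G15} P.~Giesl, \emph{Converse theorems on contraction metrics for an
equilibrium}, J. Math. Anal. Appl. \textbf{424} (2015), 1380--1403.

\bibitem{GAHW} P.~Giesl, C.~Arg\'aez, S.~Hafstein, and H.~Wendland,
\emph{Minimization with differential inequality constraints applied to complete
Lyapunov functions}, Math. Comp. \textbf{90} (2021), 2137--2160.

\bibitem{GH13} P.~Giesl and S.~Hafstein, \emph{Construction of a CPA contraction
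metric for periodic orbits using semidefinite optimization}, Nonlinear Anal.
\textbf{86} (2013), 114--134.

\bibitem{GH15} P.~Giesl and S.~Hafstein, \emph{Computation and verification of
Lyapunov functions}, SIAM J. Appl. Dyn. Syst. \textbf{14} (2015), 1663--1698.

\bibitem{GHM} P.~Giesl, S.~Hafstein, and I.~Mehrabinezhad, \emph{Computation and
verification of contraction metrics for exponentially stable equilibria},
arXiv:1909.10334 (2019).

\bibitem{GHM23} P.~Giesl, S.~Hafstein, and I.~Mehrabinezhad, \emph{Contraction
metrics by numerical integration and quadrature: uniform error estimate},
Proceedings of ICINCO 2023, vol.~1, SciTePress, 2023, pp.~196--205.

\bibitem{GW18} P.~Giesl and H.~Wendland, \emph{Kernel-based discretization for
solving matrix-valued PDEs}, SIAM J. Numer. Anal. \textbf{56} (2018),
3386--3406.

\bibitem{GW19} P.~Giesl and H.~Wendland, \emph{Construction of a contraction
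metric by meshless collocation}, Discrete Contin. Dyn. Syst. Ser. B \textbf{24}
(2019), 3843--3863.

\bibitem{HK} S.~Hafstein and C.~Kawan, \emph{Numerical approximation of the
data-rate limit for state estimation under communication constraints}, J. Math.
Anal. Appl. \textbf{473} (2019), 1280--1304.

\bibitem{Ham} R.~Hamilton, \emph{Three-manifolds with positive Ricci curvature},
J. Differential Geom. \textbf{17} (1982), 255--306.

\bibitem{LS} W.~Lohmiller and J.-J.~Slotine, \emph{On contraction analysis for
non-linear systems}, Automatica \textbf{34} (1998), 683--696.

\bibitem{PW} M.~Protter and H.~Weinberger, \emph{Maximum principles in
differential equations}, Prentice-Hall, 1967.

\bibitem{Sch} H.~Schneider, \emph{Positive operators and an inertia theorem},
Numer. Math. \textbf{7} (1965), 11--17.

\bibitem{Tay} M.~Taylor, \emph{Partial differential equations I: Basic theory},
2nd ed., Springer, 2011.

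\bibitem{WGG} J.~Ward, N.~Georgiou, and P.~Giesl, \emph{Convergence of an
algorithm for constructing Lyapunov functions for switched systems using
meshfree collocation}, arXiv:2606.03797 (2026).

\bibitem{Wen} H.~Wendland, \emph{Scattered data approximation}, Cambridge
University Press, 2005.

\end{thebibliography}
\end{small}

\end{document}
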